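# Sharp Reynolds-number complexity of backtracking and subspace trust-region Newton methods for periodic plane Navier–Stokes flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the worst-case number of globalized inexact Newton iterations grows with the Reynolds number $Re$ for a class of steady periodic plane flows. The flows have a unit mean stream and a force of small, $Re$-independent size whose leading part has a reflection symmetry. The iteration starts near the uniform stream, with a residual that is a small multiple of $1/Re$. For the vorticity equation with the $L^2$ residual norm, backtracking needs $\Theta(Re)$ iterations. The two-dimensional subspace trust-region method and the hybrid method of Bellavia and Berrone, with a suitable ellipsoid, need $\Theta(Re^{2/3})$. No other subspace, ellipsoid, radius rule or forcing term improves this exponent. The lower bounds hold for an explicit problem with a unique solution, on which the Picard iteration contracts at a rate independent of $Re$. They extend to velocity–pressure variables and, for bounded runs on sufficiently fine meshes, to the SUPG discretization. On this problem, for large $Re$, backtracking with a fixed limit on step reductions breaks down, while the hybrid method converges.

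*AMS subject classifications:* 65H10; 65N30; 65Y20; 76D05

*Keywords:* Inexact Newton methods; Globalization strategy; Iteration complexity; Navier–Stokes equations

## 1. Introduction

The steady Navier–Stokes equations and their discretizations are nonlinear systems $F(U)=0$, commonly solved by inexact Newton methods. A globalization strategy makes $\|F\|$ decrease at every iteration. The usual strategies are backtracking [8] and trust regions. They are compared on flow problems in [14], and failures of backtracking are analyzed in [18].

Bellavia and Berrone [2] studied backtracking, a trust-region method on the plane spanned by the gradient and the inexact Newton step, and a hybrid of the two. They proved convergence when the iterates have a limit point with invertible Jacobian. Their experiments go beyond this theory. The hybrid was more robust than backtracking, but its iteration count on the finest cavity mesh rose from 15 at $Re=1000$ to 137 at $Re=10000$. When it failed, it did so by decreasing the residual too slowly. Is the trust region provably better than backtracking? Could a better subspace, ellipsoid or forcing term remove the dependence on $Re$?

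We answer both questions for periodic plane flows near a uniform stream, driven by a small force that is symmetric up to $O(1/Re)$. The initial residual and the tolerance are fixed small multiples of $1/Re$. For the vorticity equation in $L^2$, the worst-case iteration counts are as follows (Theorems 4.1 and 4.2).

| Strategy | Iterations |
|---|---|
| Backtracking | $\Theta(Re)$ |
| Subspace trust region and hybrid, with the ellipsoid (4.2) | $\Theta(Re^{2/3})$ |
| Trust region or hybrid, with any subspaces and ellipsoids | $\Omega(Re^{2/3})$ |
| Any method keeping the residual and its linear prediction within the initial residual norm | $\Omega(Re^{1/2})$ |
| Picard iteration | $O(\log Re)$ |

The mechanism is geometric. Flows with residual $O(1/Re)$ lie near an infinite-dimensional family of forced Euler flows, from which viscosity selects one, as in the Prandtl–Batchelor theory [1]. We prove that near our example this family is uniformly convex in the direction of one Fourier mode (Lemma A.5). Straight steps along it all create residual of the same sign in that mode. The acceptance tests limit how fast this residual can be removed.

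Slow progress in curved valleys is classical. Brooks [4] measured the exponent $0.660$ for the Levenberg–Marquardt method on a two-variable example. Jarre [10] bounded the number of segments of descent paths for a Rosenbrock-type function, and [11] gives a convex example in which trust regions beat line search.

For general systems, the known iteration bounds are linear in a Kantorovich-type parameter [13,16], and this order is optimal when nothing else is known [19]. For our flows that parameter is of order $Re$. Theorem 3.1 improves the bound for the subspace method by separating the condition number from the affine covariant Lipschitz constant of Deuflhard [7]. For the Navier–Stokes equations, local analyses such as [15] use neighbourhoods that shrink with the viscosity. To our knowledge, sharp Reynolds-number exponents have not been proved before for these strategies.

## 2. Incompressible Navier–Stokes model

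### 2.1. The continuous problem

Let $\nu=1/Re\in(0,1]$ and $\Omega=(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/\pi\mathbb Z)$, with coordinates $(x,y)$. The space $H^j$ consists of functions with zero mean and has the norm $\|z\|_j=\|(-\Delta)^{j/2}z\|_{L^2}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and product. The first eigenspace of $-\Delta$ is spanned by $\cos x$ and $\sin x$, and all other eigenvalues are at least 4.

The mean velocity is $e_1=(1,0)$. For $u\in e_1+(H^1)^2$ and $p\in H^0$, the velocity–pressure residual is

$$G(u,p)=\big(-\nu\Delta u+u\cdot\nabla u+\nabla p-f,\ \operatorname{div}u\big).\tag{2.1}$$

It is measured in $L^2$, with the first component taken modulo constants.

Put $\operatorname{curl}u=\partial_yu_1-\partial_xu_2$. For $\psi=\Delta^{-1}\omega$, define $v[\omega]=(\psi_y,-\psi_x)$ and $B(\omega,z)=v[\omega]\cdot\nabla z$. With $f=v[\varphi]$ and $u=e_1+v[\omega]$, the vorticity equation is

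$$F(\omega):=\omega_x+B(\omega,\omega)-\nu\Delta\omega-\varphi=0.\tag{2.2}$$

The map $F$ sends $H^2$ to $H^0$ and $H^1$ to $H^{-1}$. *Even* and *odd* refer to the reflection $x\mapsto-x$, and $z=z^e+z^o$ is the corresponding splitting.

### 2.2. The discrete problem

Let $V_h\subset H^1$ be the continuous piecewise linear functions on a uniform periodic triangulation of size $h$. The SUPG scheme of [9], as used in [2] without grad-div term, has unknowns $(u,p)\in(e_1+V_h^2)\times V_h$ and residual

$$\begin{aligned}\langle G_h(u,p),(z,q)\rangle={}&\nu(\nabla u,\nabla z)+(u\cdot\nabla u-f,z)-(p,\operatorname{div}z)+(q,\operatorname{div}u)\\&+\sum_T\tau_T\,(u\cdot\nabla u+\nabla p-f,\ u\cdot\nabla z+\nabla q)_T ,\end{aligned}\tag{2.3}$$

where $\tau_T=\min\{h_T^2/(24\nu),\ h_T/(2\|u\|_{\infty,T})\}$.

We measure $G_h$ by $h^{-1}$ times the Euclidean norm of the nodal residual vector, after removing the mean of each of its three components. This norm is equivalent, with absolute constants, to the dual of the $L^2$ norm on $V_h^3$.

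## 3. The numerical methods

In this section $F$ is any $C^1$ map between Hilbert spaces. Write $F_k=F(U_k)$ and $J_k=F'(U_k)$. Each iteration computes, by any linear solver, a step $\bar s_k$ with

$$\|F_k+J_k\bar s_k\|\le\eta_k\|F_k\|,\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{3.1}$$

### 3.1. Backtracking technique

**INB method** [8]. Fix $t\in(0,1)$. Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\theta_{\min},\theta_{\max}]\subset(0,1)$ until

$$\|F(U_k+\lambda\bar s_k)\|\le\big(1-t\lambda(1-\eta_k)\big)\|F_k\|.\tag{3.2}$$

Then set $U_{k+1}=U_k+\lambda\bar s_k$.

### 3.2. Elliptical subspace trust-region technique

The ellipsoid is given by an equivalent Hilbert norm $\|\cdot\|_k$. Let $\mathcal S_k$ be spanned by $\bar s_k$ and the gradient of $\frac12\|F\|^2$ with respect to this norm. The predicted reduction is $P(s)=\frac12\|F_k\|^2-\frac12\|F_k+J_ks\|^2$.

**ESTR method** [2,5]. Fix $\alpha,\beta_1\in(0,1)$ and $\Delta_{\min}>0$.

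1. Choose a radius $\Delta\ge\Delta_{\min}$.
2. Let $s$ maximize $P$ over $\{s\in\mathcal S_k:\|s\|_k\le\Delta\}$, or let $s$ be the dogleg approximation of this maximizer.
3. If $\frac12\|F_k\|^2-\frac12\|F(U_k+s)\|^2\ge\beta_1P(s)$, set $U_{k+1}=U_k+s$. Otherwise replace $\Delta$ by $\alpha\min\{\Delta,\|s\|_k\}$ and return to Step 2.

The dogleg path joins $0$, the maximizer $s^U$ of $P$ on the steepest descent line, and the maximizer $s^m$ of $P$ on $\mathcal S_k$.

A maximizer over a ball in any subspace satisfies

$$(F_k+J_ks,\,J_ks)\le0,\qquad\text{hence}\qquad \|J_ks\|^2\le2P(s).\tag{3.3}$$

Dogleg steps satisfy (3.3) too, because its first inequality defines a convex set containing $0$, $s^U$ and $s^m$.

### 3.3. The hybrid procedure

**HIN method** [2]. Try INB with at most $MAXBT$ reductions. If (3.2) still fails, perform an ESTR iteration.

The following bounds do not use the flow equations.

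**Theorem 3.1.** *Suppose that at every iterate $J_k$ is invertible and*

$$\|J_ks\|\le L\|s\|_k,\quad \|s\|_k\le b\|J_ks\|,\quad \big\|J_k^{-1}\big(F(U_k+s)-F_k-J_ks\big)\big\|_k\le\gamma\|s\|_k^2,\tag{3.4}$$

*the last inequality being required for $\|s\|_k\le1/\gamma$. Put $\kappa=Lb$ and $\mu=b\gamma\|F_0\|$, and let $0<\varepsilon\le\frac12$. Then the methods are well defined and reach $\|F_N\|\le\varepsilon\|F_0\|$ with*

$$N\le C\big(\kappa\mu+\log(1/\varepsilon)\big)\qquad\text{for INB},$$

$$N\le C\big(\mu+(\kappa\mu)^{2/3}+b\|F_0\|/\Delta_{\min}+\log(1/\varepsilon)\big)\qquad\text{for ESTR and HIN}.$$

*The constant $C$ depends only on $\eta_{\max},t,\theta_{\min},\alpha,\beta_1$ and $MAXBT$.*

The product $\kappa\mu$ is the classical parameter, so the first bound is of known type. The second uses both directions of $\mathcal S_k$. The Newton direction guarantees a predicted reduction, and the gradient direction controls the error of the prediction. All proofs are in Appendix A.

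The lower bounds apply to much larger families of methods. A *run* is any finite sequence of iterates. Put $d_k=J_k(U_{k+1}-U_k)$ and let $K\ge1$. We distinguish three classes of runs.

- **Class M:** $\|F_k\|\le\|F_0\|$ and $\|F_k+d_k\|\le\|F_0\|$ for all $k$.
- **Class T:** class M, and $\|d_k\|^2\le K^2(\|F_k\|^2-\|F_{k+1}\|^2)$.
- **Class B:** class M, and $\|d_k\|\le K(\|F_k\|-\|F_{k+1}\|)$.

Class B is contained in class T. By (3.1) and (3.2), INB belongs to class B with $K=2/(t(1-\eta_{\max}))$. By (3.3), ESTR belongs to class T with $K=\beta_1^{-1/2}$, whatever the subspaces, norms and radii. Hence HIN belongs to class T. Class M also contains nonmonotone variants that compare with the largest of several earlier residuals.

In classes B, T and M respectively,

$$\sum_{k<N}\|d_k\|\ \le\ K\|F_0\|,\qquad K\sqrt N\,\|F_0\|,\qquad 2N\|F_0\|.\tag{3.5}$$

## 4. Dependence on the Reynolds number

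### 4.1. Upper bounds

We use norms that require the odd part of the vorticity to be of order $\nu$:

$$[z]_j=\|z\|_j+\nu^{-1}\|z^o\|_{j-2}\quad(j=1,2),\qquad \mathcal K=\{\omega\in H^2:[\omega]_2\le\delta_*\}.\tag{4.1}$$

Let $A_\omega=\partial_x+B(\omega,\cdot)-\nu\Delta$. The Picard iteration for (2.2) is $\omega_{k+1}=A_{\omega_k}^{-1}\varphi$. For ESTR and HIN we choose the ellipsoid

$$\|\zeta\|_k^2=\|\nabla\zeta\|^2+\nu^{-1}\|F'(\omega_k)\zeta\|^2.\tag{4.2}$$

It is not diagonal. As for the general ellipsoids discussed in [2, Section 3.2], the gradient then costs a linear solve.

**Theorem 4.1.** *There are absolute constants $\delta_*,\varepsilon_*>0$ such that the following holds for every $\nu\in(0,1]$. Let $\varphi=\varphi_0+\nu\varphi_1$, with $\varphi_0$ odd and $\|\varphi_0\|_2+\|\varphi_1\|\le\varepsilon_*$.*

*(a) $F$ has exactly one zero $\omega_*$ in $\mathcal K$. From any $\omega_0\in\mathcal K$, the Picard iterates satisfy $[\omega_k-\omega_*]_1\le C2^{-k}$ and $\|F(\omega_{k+1})\|\le C2^{-k}$.*

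*(b) Let $\omega_0\in\mathcal K$ and $\|F(\omega_0)\|\le\varepsilon_*\nu$, and apply the methods to $F:H^2\to H^0$. They reduce the residual by a factor $\varepsilon\in(0,\frac12]$ within*

$$C\big(Re+\log(1/\varepsilon)\big)\quad\text{iterations for INB},$$

$$C\big(Re^{2/3}+\Delta_{\min}^{-1}+\log(1/\varepsilon)\big)\quad\text{iterations for ESTR and HIN with (4.2)}.$$

*The iterates satisfy $\|\omega_k-\omega_*\|_1\le C\nu^{-1}\|F(\omega_k)\|$.*

*The constants $C$ depend at most on the parameters listed in Theorem 3.1.*

The admissible force has a size independent of $\nu$. The classical small-data condition would require it to be $O(\nu^2)$.

### 4.2. Lower bounds

Consider the data

$$\varphi=a\sin x-\nu a\cos x+\nu g,\qquad g=\delta\cos x\cos2y,\qquad \omega_0=(\partial_x-\nu\Delta)^{-1}\varphi.\tag{4.3}$$

For $g=0$, the solution is the Kolmogorov flow with drift $\bar u=(1,a\sin x)$, whose vorticity is $\bar\omega=-a\cos x$. The initial guess solves the equation without its quadratic term, like the Stokes guess of [2]. Put $u_0=e_1+v[\omega_0]$.

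For (2.3) we start from the stabilized Stokes projection [3] of $(u_0,0)$. It is defined by

$$\nu(\nabla u_h,\nabla z)-(p_h,\operatorname{div}z)+(q,\operatorname{div}u_h)+\sum_T\frac{h_T^2}{24\nu}(\nabla p_h,\nabla q)_T=\nu(\nabla u_0,\nabla z).$$

**Theorem 4.2.** *Fix a sufficiently small $a>0$, and then a sufficiently small $\delta>0$. There are $c,c_1,\nu_0>0$ such that the following holds for $\nu\le\nu_0$.*

*(a) The data (4.3) satisfy all hypotheses of Theorem 4.1, and $\omega_*$ is the only zero of $F$ in $H^1$.*

*(b) Consider a run for $F$ from $\omega_0$, in the norm $\|\cdot\|$ or $\|\cdot\|_{-1}$, or a run for $G$ from $(u_0,0)$, in $L^2$. If its $N$th residual has norm at most $c_1\nu$, then*

$$N\ge\begin{cases}c\,Re/K&\text{in class B},\\ c\,(Re/K)^{2/3}&\text{in class T},\\ c\,Re^{1/2}&\text{in class M}.\end{cases}\tag{4.4}$$

*(c) For every $M$ there is $h_0=h_0(\nu,M,K)>0$ such that, for $h\le h_0$, the same conclusion holds for all runs for $G_h$ that start from the above projection and satisfy $\|\nabla u_k\|+\|p_k\|\le M$.*

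The initial residual is $O(\nu)$. Thus (4.4) is the cost of reducing it by a factor independent of $Re$.

**Corollary 4.3.** *Fix the parameters of the methods and consider (4.3) for $F:H^2\to H^0$, with tolerance $c_1/Re$. As $Re\to\infty$, INB takes $\Theta(Re)$ iterations, while ESTR and HIN with (4.2) take $\Theta(Re^{2/3})$. If the number of reductions per INB iteration is limited by any fixed number, INB exceeds this limit for all large $Re$.*

*Proof.* The counts follow from the two theorems. With at most $m$ reductions, every accepted step multiplies the residual by at most $1-t\theta_{\min}^m(1-\eta_{\max})$. INB would then reach the tolerance in a bounded number of iterations, contradicting (4.4). □

### 4.3. Conclusions

- On these problems the hybrid method is provably faster than backtracking, in nonlinear iterations, and more robust.
- One gradient and one inexact Newton step already give the best exponent in class T.
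- The growth with $Re$ comes from the acceptance tests. The Picard iteration avoids it, and therefore leaves class M when $Re$ is large.
- We count nonlinear iterations, not Krylov iterations. The upper bounds concern the continuous vorticity equation. No-slip walls, coarse meshes and initial residuals much larger than $1/Re$ are not covered, so the benchmarks of [2] remain outside the theorems.

## Appendix A

### A.1. Proof of Theorem 3.1

Fix $k$. Put $J=J_k$, $r=\|F_k\|$, $\mu_k=b\gamma r$ and $c_0=1-\eta_{\max}$. Note that $\kappa\ge1$ and $\|\bar s_k\|_k\le2br$.

*Backtracking.* Suppose $\lambda\le1$ and $4\kappa\mu_k\lambda\le(1-t)c_0$. Then $\|\lambda\bar s_k\|_k\le1/\gamma$, and (3.4) gives

$$\|F(U_k+\lambda\bar s_k)\|\le\big(1-\lambda(1-\eta_k)+4\kappa\mu_k\lambda^2\big)r.$$

So (3.2) holds. The accepted $\lambda$ is therefore at least $c\min\{1,1/(\kappa\mu_k)\}$, and $\mu_k-\mu_{k+1}\ge c\min\{\mu_k,1/\kappa\}$. The first bound follows.

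*Predicted reduction.* Let $g_k=\sup\{(F_k,Jz):\|z\|_k=1\}$. Testing with a multiple of $J^{-1}F_k$ gives $g_k\ge r/b$. We claim that a trial step $s$ with radius $\Delta$ has $P=P(s)$ satisfying

$$P\ge\tfrac12g_k\min\{\Delta,g_k/L^2\},\qquad P\ge\tfrac14c_0r\min\{r,\Delta/b\}.\tag{A.1}$$

The first inequality is the usual Cauchy decrease. For the exact maximizer, the second follows by comparison with $\lambda\bar s_k$, where $\lambda=\min\{1,\Delta/(2br)\}$.

For the dogleg step, note that $P(s^m)\ge c_0r^2/2$ and $\|s^m\|_k\le br$. This settles the case $s=s^m$. Otherwise $\|s\|_k=\Delta$. If $\|s^U\|_k\ge\Delta/2$, then $P\ge g_k\Delta/4$. If not, $s=(1-\lambda)s^U+\lambda s^m$ with $\lambda\ge\Delta/(2br)$, and concavity gives $P\ge\lambda P(s^m)$. This proves (A.1).

*Acceptance.* Let $D=\|s\|_k$. By (3.3), $D\le\min\{\Delta,br\}$. Thus (A.1) implies

$$g_k\le2P/D+L\sqrt{2P},\qquad P\ge c_0rD/(4b).$$

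If $\gamma D\le1$, write $F(U_k+s)=F_k+Js+Jz$ with $\|z\|_k\le\gamma D^2$. The actual reduction differs from $P$ by at most

$$|(F_k,Jz)|+\|Js\|\|Jz\|+\tfrac12\|Jz\|^2\le\big(2\gamma D+2\sqrt2\,\xi+\tfrac12\xi^2\big)P,$$

where

$$\xi^2=\frac{(L\gamma D^2)^2}{P}\le\frac{4\kappa^2(\gamma D)^3}{c_0\mu_k}.$$

Hence $s$ is accepted whenever $\gamma D\le c\min\{1,(\mu_k/\kappa^2)^{1/3}\}$. The inner loop terminates, and its final radius satisfies $\gamma\Delta\ge c\min\{\gamma\Delta_{\min},1,(\mu_k/\kappa^2)^{1/3}\}$.

*Counting.* Since $\|F_k\|-\|F_{k+1}\|\ge\beta_1P/r$, (A.1) gives

$$\mu_k-\mu_{k+1}\ge c\min\{\mu_k,\ \gamma\Delta_{\min},\ 1,\ (\mu_k/\kappa^2)^{1/3}\}.\tag{A.2}$$

An HIN iteration that ends in the backtracking phase reduces $\mu_k$ by a fixed factor, so it also satisfies (A.2).

Before the tolerance is reached, the first three terms attain the minimum at most $C\log(1/\varepsilon)$, $Cb\|F_0\|/\Delta_{\min}$ and $C\mu$ times, respectively. When the fourth does, $\mu_k^{2/3}-\mu_{k+1}^{2/3}\ge c\kappa^{-2/3}$. This happens at most $C(\kappa\mu)^{2/3}$ times. □

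### A.2. Estimates uniform in the viscosity

In the estimates below, $C$ denotes an absolute constant, and $\delta_*$ is taken small. Hölder's and Sobolev's inequalities, with the identity $B(z,z')=\operatorname{div}(v[z]z')$, give

$$\|B(z,z')\|_{i+l-2}\le C\|z\|_i\|z'\|_l\qquad\text{for integers } i\le1,\ l\le2,\ i+l\ge1.\tag{A.3}$$

The function $B(z,z')$ is odd if $z$ and $z'$ have the same parity, and even if they have opposite parity.

**Lemma A.1.** *Let $\omega$ be even with $\|\omega\|_1\le\delta_*$, and put $T=\partial_x+B(\omega,\cdot)$. There is a linear map $R$ from odd to even functions with $TRz=z$ and $\|Rz\|_j\le C\|z\|_j$ for $j=0,1,2$. Moreover,*

$$\|z\|_{-j}\le C\|Tz\|_{-j}\quad(z\in H^1\text{ odd},\ j=0,1),\qquad \nu\|z\|_2\le C\|Tz-\nu\Delta z\|\quad(z\in H^2).\tag{A.4}$$

*Proof.* We use von Mises coordinates. Let $\psi=\Delta^{-1}\omega$ and $\Phi(x,y)=(x,y+\psi)$. Since $\|\nabla\psi\|_{L^\infty}+\|\nabla^2\psi\|_{L^4}\le C\delta_*$, the map $\Phi$ is a diffeomorphism of $\Omega$. It commutes with the reflection. Composition with $\Phi^{\pm1}$ and multiplication by $(1+\psi_y)^{\pm1}$ are bounded on $W^{j,2}$ for $j=0,1,2$. Also,

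$$T(\tilde z\circ\Phi)=(1+\psi_y)\,\tilde z_x\circ\Phi.$$

If $z$ is odd, then $(z/(1+\psi_y))\circ\Phi^{-1}$ is odd and so has zero mean in $x$. Its $x$-primitive with zero mean in $x$ is even. Composing this primitive with $\Phi$ and subtracting a constant defines $Rz$.

The first inequality in (A.4) follows from $(z,z')=-(Tz,Rz')$ for odd $z'$.

For the second, write $z=\tilde z\circ\Phi$. The chain rule gives

$$\frac{Tz-\nu\Delta z}{1+\psi_y}=(\tilde z_x-\nu\Delta\tilde z-\nu E\tilde z)\circ\Phi,\qquad\|E\tilde z\|\le C\delta_*\|\Delta\tilde z\|.$$

Here $E$ has second-order coefficients that are $O(\delta_*)$ in $L^\infty$ and a first-order coefficient that is $O(\delta_*)$ in $L^4$. Since $(\tilde z_x,\Delta\tilde z)=0$, we have $\nu\|\Delta\tilde z\|\le\|\tilde z_x-\nu\Delta\tilde z\|$. Absorbing the term with $E$ finishes the proof. □

The operator $A_\omega:H^2\to H^0$ is invertible by the Lax–Milgram lemma and elliptic regularity. The next lemma shows that odd data cost no power of $\nu$.

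**Lemma A.2.** *Let $\omega\in\mathcal K$, or let $\omega$ be even with $\|\omega\|_1\le\delta_*$. Let $j\in\{1,2\}$ and $z\in H^j$. If $A_\omega z=r_1+r_2$ with $r_1$ odd, then*

$$[z]_j\le C\big(\|r_1\|_j+\nu^{-1}\|r_2\|_{j-2}\big).\tag{A.5}$$

*For $\omega\in\mathcal K$, the Jacobian $F'(\omega):H^2\to H^0$ is invertible, and (A.5) with $j=1$ also holds with $F'(\omega)$ in place of $A_\omega$.*

*Proof.* First let $\omega$ be even. Then $(T-\nu\Delta)(z-Rr_1)=r_2+\nu\Delta Rr_1$. The energy estimate for $j=1$, and (A.4) for $j=2$, bound $\|z\|_j$ as claimed. The even part of the equation is $Tz^o=\nu\Delta z^e+r_2^e$, so (A.4) also bounds $\nu^{-1}\|z^o\|_{j-2}$.

For $\omega\in\mathcal K$, apply this to $\omega^e$ and move $B(\omega^o,z)$ into $r_2$. By (A.3), $\|B(\omega^o,z)\|_{j-2}\le C\delta_*\nu\|z\|_j$, which can be absorbed.

Next, (A.3) and the parity rule give, for any $\omega'\in H^2$,

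$$\|B(z,\omega')^o\|_1+\nu^{-1}\|B(z,\omega')^e\|_{-1}\le C[z]_1[\omega']_2.\tag{A.6}$$

In $F'(\omega)z=A_\omega z+B(z,\omega)$, the last term can therefore be absorbed when $j=1$. So $F'(\omega)$ is injective. It is a compact perturbation of $A_\omega$, and hence invertible. □

**Lemma A.3.** *If $\omega_k\in\mathcal K$, the norm (4.2) satisfies (3.4) with $L=\nu^{1/2}$, $b=C\nu^{-1}$ and $\gamma=C\nu^{-1/2}$.*

*Proof.* Write $\omega=\omega_k$ and $J=F'(\omega)$. The value of $L$ is immediate, and that of $b$ follows from Lemma A.2.

Given $q\in H^0$, let $r_1$ be the part of $q^o$ with frequencies at most $\nu^{-1/2}$, and let $r_2=q-r_1$. Lemma A.2 yields

$$\|J^{-1}q\|_1\le C\big(\nu^{-1/2}\|q^o\|+\nu^{-1}\|q^e\|_{-1}\big).\tag{A.7}$$

Let $d=J\zeta$, and let $T$ and $R$ belong to $\omega^e$. The even part of $d=J\zeta$ reads

$$T\zeta^o=\big(d^e-B(\zeta^o,\omega^e)\big)+\big(\nu\Delta\zeta^e-B(\omega^o,\zeta^e)-B(\zeta^e,\omega^o)\big).$$

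The first group is at most $\|d\|+C\delta_*\|\zeta^o\|$ in $L^2$. The second is at most $C\nu\|\zeta\|_1$ in $H^{-1}$. Testing with $R\zeta^o$ gives

$$\|\zeta^o\|^2\le C\big(\|d\|^2+\nu\|\zeta\|_1^2\big)=C\nu\|\zeta\|_k^2.$$

The Taylor remainder of $F$ is $q=B(\zeta,\zeta)$. By (A.3),

$$\|q\|\le C\|\zeta\|_k^2,\qquad \|q^e\|_{-1}\le C\|\zeta^o\|\|\zeta\|_1\le C\nu^{1/2}\|\zeta\|_k^2.$$

Now (A.7) gives $\|J^{-1}q\|_k\le C\nu^{-1/2}\|\zeta\|_k^2$. □

We shall also use that every quadratic map $F$ satisfies, for $0\le\lambda\le1$,

$$F(U+\lambda s)=(1-\lambda)F(U)+\lambda(1-\lambda)\big(F(U)+F'(U)s\big)+\lambda^2F(U+s).\tag{A.8}$$

The coefficients sum to one. Hence, in class M, the residual norm is at most $\|F_0\|$ on every segment between consecutive iterates.

**Proof of Theorem 4.1.** By (A.5), $\mathcal P(\omega)=A_\omega^{-1}\varphi$ satisfies $[\mathcal P(\omega)]_2\le C\varepsilon_*$ on $\mathcal K$. Furthermore,

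$$A_\omega\big(\mathcal P(\omega)-\mathcal P(\omega')\big)=-B\big(\omega-\omega',\mathcal P(\omega')\big).$$

By (A.5) and (A.6), for small $\varepsilon_*$ the map $\mathcal P$ sends $\mathcal K$ into itself and contracts $[\cdot]_1$ by a factor $\frac12$. The set $\mathcal K$ is complete for this norm, by weak compactness in $H^2$. Since $F(\omega_{k+1})=B(\omega_{k+1}-\omega_k,\omega_{k+1})$, part (a) follows.

If $\omega\in\mathcal K$ and $\|F(\omega)\|\le\varepsilon_*\nu$, then $A_\omega\omega=\varphi+F(\omega)$ gives $[\omega]_2\le C\varepsilon_*\le\delta_*/2$. By (A.8) and continuity, the iterates in (b) cannot leave $\mathcal K$. Lemma A.3 therefore applies at each of them, with

$$\kappa\le C\nu^{-1/2},\qquad\mu\le C\nu^{-1/2},\qquad b\|F_0\|\le C.$$

Theorem 3.1 gives the iteration counts. The error bound follows from Lemma A.2, the convexity of $\mathcal K$, and the identity $F(\omega)=F'(\frac{\omega+\omega_*}2)(\omega-\omega_*)$. □

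### A.3. The lower bounds

From now on $\varphi$ is given by (4.3), and $a$ is small. With $w=\omega-\bar\omega$,

$$F(\omega)=\bar Lw+B(w,w)-\nu\Delta w-\nu g,\qquad \bar Lw=w_x+a\sin x\,(w+\Delta^{-1}w)_y.\tag{A.9}$$

The first part of the next lemma is Marchioro's argument [12], in the energy–enstrophy form of [6]. The second uses Wente's inequality on a closed surface [17], which in our notation reads $\|B(z,z')\|_{-1}\le C\|z\|_{-1}\|z'\|_1$.

**Lemma A.4.** *Let $\omega\in H^1$ and $\Gamma:=\nu^{-1}\|F(\omega)\|_{-1}+\|g\|_{-1}\le a$. Then $\|w\|_1\le C\Gamma$ and $[\omega]_1\le Ca$.*

*Proof.* Write $w=w_1+w_2$, where $w_1$ is the projection onto the first eigenspace. Test (A.9) with $w+\Delta^{-1}w=w_2+\Delta^{-1}w_2$. The terms $\bar Lw$ and $B(w,w)$ contribute zero, so

$$\tfrac34\|w_2\|_1^2\le\|w_2\|_1^2-\|w_2\|^2\le\Gamma\|w_2\|_1.$$

Now project (A.9) onto the first eigenspace. We have $B(w_1,w_1)=0$. The terms $B(w_1,w_2)$, $B(w_2,w_1)$ and $\bar Lw-w_x$ have zero mean in $y$. Thus

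$$\|w_1\|\le\|\partial_xw_1+\nu w_1\|\le\nu\Gamma+C\|w_2\|_1^2.$$

This proves the first claim, and gives $\|\omega\|_1\le Ca$.

Let $T$ belong to $\omega^e$. The even part of (2.2) is

$$T\omega^o=-B(\omega^o,\omega^e)+\nu\Delta\omega^e+\varphi^e+F(\omega)^e.$$

By (A.4) and Wente's inequality, $\|\omega^o\|_{-1}\le Ca\|\omega^o\|_{-1}+Ca\nu$. The second claim follows. □

The next lemma is the convexity property. It bounds the quadratic term from below on every approximate solution of the linearized Euler equation.

**Lemma A.5.** *Let $\omega,\zeta\in H^1$ with $\|w\|_1\le a^2$, and put $\ell=\zeta_x+B(\omega,\zeta)+B(\zeta,\omega)$. Then*

$$\big(B(\zeta,\zeta),\sin x\big)\ge\frac a8\|\zeta\|_{-1}^2-\frac Ca\|\ell\|_{-1}^2.$$

*Proof.* By density we may assume that $\omega$ and $\zeta$ are smooth. Put

$$\sigma=\Delta^{-1}\zeta,\qquad s=v[\zeta],\qquad u=e_1+v[\omega],\qquad\chi=u\cdot\nabla\sigma,$$

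$$X=\|\nabla\sigma\|=\|\zeta\|_{-1},\qquad Y=\|\sigma_y\sin x\|,\qquad e=\|\ell\|_{-1}.$$

We have $\|u-e_1\|_{L^\infty}+\|\nabla u\|_{L^4}\le Ca$. The same norms of $v[w]$ are at most $Ca^2$.

*Step 1: the velocity across streamlines.* Since $\Delta u\cdot\nabla\sigma=-s\cdot\nabla\omega$, differentiation gives

$$\Delta\chi=\ell+2\sum_{i,j}\partial_i(\partial_iu_j\,\partial_j\sigma).\tag{A.10}$$

The function $\chi$ has zero mean. Elliptic regularity and the embedding $W^{1,4/3}\subset L^4$ give $\|\chi\|_{L^4}\le C(e+aX)$. Since $\chi=\sigma_x+v[\omega]\cdot\nabla\sigma$, also $\|\sigma_x\|\le C(e+aX)$.

Insert $u=\bar u+v[w]$ in the last term of (A.10). The contribution of $\bar u$ is

$$2a\,\partial_y(\sigma_x\cos x)-2a\,\sigma_y\sin x.$$

The function $\sigma_y\sin x$ has zero mean in $y$, so $\|\Delta^{-1}(\sigma_y\sin x)\|\le Y/4$. Consequently,

$$\|\chi\|\le\tfrac a2Y+C(e+a^2X).$$

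Integration by parts gives $(B(\zeta,\zeta),\sin x)=-(\sigma_x,\sigma_y\sin x)$. Substituting $\sigma_x=\chi-a\sigma_y\sin x-v[w]\cdot\nabla\sigma$, we obtain

$$\big(B(\zeta,\zeta),\sin x\big)\ge\tfrac a2Y^2-C(e+a^2X)X.\tag{A.11}$$

*Step 2: $Y$ controls $X$.* There is a mean-zero pressure $q$ such that $u\cdot\nabla s+s\cdot\nabla u+\nabla q=v[\ell]$. It solves

$$-\Delta q=\operatorname{div}\operatorname{div}\big(v[\omega]\otimes s+s\otimes v[\omega]\big),$$

so $\|q\|\le CaX$. The linearized Bernoulli function $\Theta=u\cdot s+q$ therefore satisfies $\|\Theta-\sigma_y\|\le CaX$. Moreover,

$$u\cdot\nabla\Theta=u\cdot v[\ell]+s\cdot(u\cdot\nabla u)-u\cdot(s\cdot\nabla u)=u\cdot v[\ell]+\omega\chi.$$

By Step 1, the right side is at most $C(e+aX)$ in $L^2$. Multiply by $\Theta\sin2x$ and integrate. The left side becomes $-\int u_1\Theta^2\cos2x$, and hence

$$\Big|\int\sigma_y^2\cos2x\Big|\le C(e+aX)X.$$

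Since $1=2\sin^2x+\cos2x$ and $\|\sigma_x\|^2\le C(e+aX)X$, it follows that $X^2\le2Y^2+C(e+aX)X$.

Together with (A.11), this gives

$$\big(B(\zeta,\zeta),\sin x\big)\ge\tfrac a4X^2-C(e+a^2X)X.$$

Young's inequality completes the proof for small $a$. □

Next we show that the solution stays away from $\bar\omega$, although the force $\nu g$ tends to zero.

**Lemma A.6.** *Let $\delta>0$ and $\|g\|_{-1}\le a/2$. There are $\vartheta,\nu_0>0$ such that, for $\nu\le\nu_0$, the bound $\|F(\omega)\|_{-1}\le\vartheta\nu$ implies $\|\omega-\bar\omega\|_{-1}\ge\vartheta$.*

*Proof.* Otherwise there is a sequence along which $\nu$, $\nu^{-1}\|F(\omega)\|_{-1}$ and $\|w\|_{-1}$ tend to zero. By Lemma A.4, a subsequence of $w^o/\nu$ converges weakly in $H^{-1}$ to an odd function $z$.

Divide the even part of (A.9) by $\nu$. Its quadratic term is the curl of the divergence of the tensor

$$v[w^o/\nu]\otimes v[w^e]+v[w^e]\otimes v[w^o/\nu],$$

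which tends to zero in $L^1$. In the limit, $\bar Lz=g$.

Let $Z(x)$ be the coefficient of $e^{2iy}$ in $z$, and let $S=(\partial_x^2-4)^{-1}Z$. Then

$$Z'+2ia\sin x\,(Z+S)=\tfrac\delta2\cos x.$$

This shows that $Z\in L^2$. As $Z$ is odd, it has zero mean, and so $Z=\frac\delta2\sin x+O(a\delta)$ in $L^2$. Integrating the equation over a period gives

$$0=\int(Z+S)\sin x\,dx=\tfrac45\int Z\sin x\,dx=\tfrac{2\pi}5\delta+O(a\delta).$$

This is impossible for small $a$. □

To treat all formulations together, let $u\in e_1+(H^1)^2$ have $\omega=\operatorname{curl}u\in H^1$, and define

$$\mathcal G(u)=\big(\operatorname{div}(u\omega)-\nu\Delta\omega-\varphi,\ \operatorname{div}u\big)\in H^{-1}\times H^0.$$

For solenoidal $u$, this is $(F(\omega),0)$. In general, $\mathcal G(u)$ is obtained from $G(u,p)$ by taking the curl of the first component, which does not increase the norm. The same holds for the derivatives.

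If $G(u,p)\in L^2$, then $\omega\in H^1$ automatically. Indeed, $u\omega\in L^{3/2}$ gives $\omega\in W^{1,3/2}\subset L^6$, and then $u\omega\in L^2$.

**Lemma A.7.** *There are $\rho,C_a>0$, depending only on $a$, with the following property. Let $\|g\|_{-1}\le\rho$, and let $u_0,\dots,u_N$ have vorticities $\omega_k\in H^1$, with $\|\omega_0-\bar\omega\|_1<1$. Put $D_k=\mathcal G'(u_k)(u_{k+1}-u_k)$, and assume that all $\mathcal G(u_k)$ and $\mathcal G(u_k)+D_k$ have norm at most $\rho\nu$. Then $\|F(\omega_k)\|_{-1}\le C\|\mathcal G(u_k)\|$ and*

$$\|\omega_N-\omega_0\|_{-1}^2\le C_aN\Big(\nu+N\nu^2+\sum_{k<N}\|D_k\|\Big).\tag{A.12}$$

*Proof.* Write $u=e_1+v[\omega]+\nabla\xi$, so that $\|\nabla\xi\|_1=\|\operatorname{div}u\|$. The first component of $\mathcal G(u)$ equals $F(\omega)+\operatorname{div}(\omega\nabla\xi)$. Thus $\|F(\omega)\|_{-1}\le C\|\mathcal G(u)\|$ whenever $\|w\|_1\le1$.

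If in addition $\|\mathcal G(u)\|\le\rho\nu$, Lemma A.4 gives $\|w\|_1\le C\rho\le a^2$ for small $\rho$. By (A.8) and continuity, this bound holds along the whole polygonal path.

Let $\zeta_k=\omega_{k+1}-\omega_k$. The first component of $D_k$ is

$$F'(\omega_k)\zeta_k+\operatorname{div}\big(\zeta_k\nabla\xi_k+\omega_k\nabla(\xi_{k+1}-\xi_k)\big).$$

Here $\|\nabla\xi_k\|_1\le\rho\nu$ and $\|\nabla(\xi_{k+1}-\xi_k)\|_1\le\|D_k\|\le2\rho\nu$. It follows that

$$\|F'(\omega_k)\zeta_k\|_{-1}\le C\nu,\qquad \big|(F'(\omega_k)\zeta_k,\sin x)\big|\le C\big(\|D_k\|+\nu\|\zeta_k\|_{-1}\big).$$

Lemma A.5 therefore applies with $\|\ell\|_{-1}=\|F'(\omega_k)\zeta_k+\nu\Delta\zeta_k\|_{-1}\le C\nu$.

Test the exact identity

$$\sum_{k<N}B(\zeta_k,\zeta_k)=F(\omega_N)-F(\omega_0)-\sum_{k<N}F'(\omega_k)\zeta_k$$

with $\sin x$. We obtain

$$\frac a8\sum_{k<N}\|\zeta_k\|_{-1}^2\le C\nu+\frac CaN\nu^2+C\sum_{k<N}\big(\|D_k\|+\nu\|\zeta_k\|_{-1}\big).$$

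Absorb the last term by Young's inequality, and use $\|\omega_N-\omega_0\|_{-1}^2\le N\sum_k\|\zeta_k\|_{-1}^2$. □

**Proof of Theorem 4.2.** (a) The difference $\omega_0-\bar\omega=\nu(\partial_x-\nu\Delta)^{-1}g$ is a fixed-degree trigonometric polynomial with coefficients $O(\delta\nu)$. The residuals at the initial guess are $F(\omega_0)=B(\omega_0,\omega_0)$ and $G(u_0,0)=(v[\omega_0]\cdot\nabla v[\omega_0],0)$. Both expressions vanish when $\omega_0$ is replaced by $\bar\omega$, so both have norm at most $C\delta\nu$. Also $\omega_0=\mathcal P(0)\in\mathcal K$. Thus the hypotheses of Theorem 4.1 hold.

Any zero $\omega\in H^1$ belongs to $H^2$, and Lemma A.4 gives $[\omega]_1\le Ca$. Ladyzhenskaya's inequality gives

$$\|B(\omega^o,\omega)\|\le C\big(\|\omega^o\|_{-1}\|\omega^o\|\,\|\omega\|_1\|\omega\|_2\big)^{1/2}\le C\nu[\omega]_1[\omega]_2.$$

Apply (A.5) with $j=2$ to $A_{\omega^e}\omega=\varphi-B(\omega^o,\omega)$. This yields $[\omega]_2\le Ca+Ca[\omega]_2$. Hence $\omega\in\mathcal K$, and so $\omega=\omega_*$.

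(b) For $\delta$ small in terms of $a$, every run in class M satisfies the hypotheses of Lemma A.7, with $\|D_k\|\le\|d_k\|$. If $c_1$ is small, Lemma A.6 gives $\|\omega_N-\bar\omega\|_{-1}\ge\vartheta$. After decreasing $\nu_0$, we get $\|\omega_N-\omega_0\|_{-1}\ge\vartheta/2$.

If $N\ge1/\nu$, all bounds in (4.4) hold. Otherwise (A.12) gives

$$\vartheta^2/4\le C_aN\Big(2\nu+\sum_{k<N}\|D_k\|\Big).\tag{A.13}$$

By (3.5), the right side is at most a constant times $KN\nu$, $KN^{3/2}\nu$ or $N^2\nu$ in classes B, T and M, respectively. This proves (4.4).

(c) Fix $\nu$. The standard energy estimate for the projection [3] gives $\|u_h-u_0\|_1+h\|\nabla p_h\|=O(h)$. By inverse inequalities, $u_h\to u_0$ uniformly, and

$$\langle G_h(u_h,p_h),(z,q)\rangle=\big(G(u_0,0),(z,q)\big)+o(1)\big(\|z\|+\|q\|\big)$$

uniformly in $(z,q)\in V_h^3$. So the initial discrete residual is at most $C\delta\nu$ for small $h$.

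Suppose that the conclusion fails along a sequence $h\to0$. Passing to a subsequence, we may assume that the class and $N$ are fixed, and that each iterate converges weakly in $H^1\times L^2$. The velocities then converge strongly in $L^4$.

Since $h\|u\|_{L^\infty}\to0$ at the iterates, eventually $\tau_T=h_T^2/(24\nu)$ near them. In particular, freezing $\tau_T$ in the Jacobian, as in [2], makes no difference.

Test the residuals and their linearizations with mean-zero interpolants of fixed smooth functions. By inverse inequalities, the strong residual $u\cdot\nabla u+\nabla p-f$ and its linearization are $O(h^{-1})$ in $L^2$. The stabilization terms are therefore $O(h)$. The remaining terms converge to those of $G$ and $G'$ at the limiting iterates.

Consequently, the $L^2$ norms of the limiting residuals, linear predictions and increments $d_k$ are at most an absolute constant times the lower limits of the discrete ones. The limiting run starts at $u_0$. For $\delta$ and $c_1$ small, it satisfies the hypotheses of Lemma A.7, and Lemma A.6 applies to its last iterate. It also inherits (3.5), with $\|F_0\|$ replaced by $C\delta\nu$. The argument of (b) now gives (4.4), with $c$ independent of $\nu$ and $M$. This contradiction proves (c). □
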